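# On the complexity of normalising constants when only the target has a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for SMC estimates of a normalising constant assume fast mixing along a whole path of distributions. We ask what is possible if only the target mixes quickly. Consider densities $e^{-V}/Z$ on $\mathbb R^d$ with $\|\nabla^2V\|\le1$, Poincaré constant at most $\kappa$ and second moment at most $\kappa d$. They can be sampled at polynomial cost. For fixed $\delta>0$ and $\kappa\ge d^\delta$, we prove that estimating $Z$ within a factor $2$ has worst-case query complexity $\kappa^{\Theta(d)}$, that of naive importance sampling. Already for $\kappa=C\log d$, with $C$ a large constant, the complexity is $\exp(\tilde\Theta(d))$. The lower bounds hold even if exact samples from the target are provided, and they apply to every annealing path that can be computed from queries. On the same hard instances, a quantum algorithm finds $Z$ with a number of queries polynomial in $d$ and $\kappa$.

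## 1. Introduction

### 1.1. Background

Let $\pi(\mathrm dx)=Z^{-1}e^{-V(x)}\mathrm dx$ be a distribution on $\mathbb R^d$. An SMC (Sequential Monte Carlo) sampler estimates $Z$ by moving particles through distributions $\pi_0,\dots,\pi_T=\pi$. Le Fay, Chopin and Vihola (2026) show that $O(T^3\gamma^{-1}\varepsilon^{-2})$ Markov steps give relative error $\varepsilon$, provided consecutive distributions are close and each of them has a kernel with spectral gap $\gamma$. For strongly log-concave smooth targets, they verify these conditions for tempering.

Sampling requires less. Smoothness and a spectral gap at $\pi$ alone are enough. It is natural to hope that a well-designed path, or some post-processing of the samples, would then also give $Z$.

We show that, in the worst case, no such method improves much on drawing points uniformly from a large ball.

### 1.2. The oracle model

For $\kappa\ge1$, let $\mathcal V(d,\kappa)$ be the set of $V\in C^\infty(\mathbb R^d)$ with $Z<\infty$ and
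$$
\sup_x\|\nabla^2V(x)\|\le1,\qquad C_P(\pi)\le\kappa,\qquad \pi(|x|^2)\le\kappa d .
$$
Here $C_P(\pi)$ is the Poincaré constant, that is, the least $C$ such that $\mathrm{Var}_\pi f\le C\,\pi(|\nabla f|^2)$ for all smooth $f$. It is the inverse spectral gap of the Langevin diffusion, so $\kappa$ plays the role of a condition number.

A classical algorithm may be randomised and adaptive, and its computations are free. It pays for two kinds of *calls*:

- An *evaluation* at $x$ returns $V$ on the whole unit ball around $x$. This includes all derivatives at $x$.
- A *sample* returns an independent exact draw from $\pi$.

Let $Q(d,\kappa)$ be the least number of calls with which one can return $\hat Z\in[Z/2,2Z]$ with probability at least $2/3$, for every $V\in\mathcal V(d,\kappa)$.

### 1.3. Summary of main results

For large $d$ and all $\kappa\ge C\log d$, we prove
$$
c\,L(d,\kappa)\le\log Q(d,\kappa)\le Cd\log\kappa,
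\qquad
L(d,\kappa):=\frac{d\,\log^2(\kappa/\log d)}{\log(\kappa d)} .
$$
The upper bound is elementary. The lower bound is the main result, and it persists if $\log Z$ is only required up to an additive error $cL$.

| Task | $\kappa=C\log d$ | $\kappa\ge d^\delta$, $\delta>0$ fixed |
|---|---|---|
| Sampling from evaluations (known) | $\tilde O(d^2)$ | $\tilde O(\kappa^2d^2)$ |
| $Z$, by importance sampling | $\exp O(d\log\log d)$ | $\kappa^{O(d)}$ |
| $Z$, any classical algorithm (Theorem 3.1) | $\exp\Omega(d/\log d)$ | $\kappa^{\Omega(d)}$ |
| $Z$, quantum, on the hard family only (Theorem 3.3) | $\mathrm{poly}(d)$ | $\mathrm{poly}(d,\kappa)$ |

*Table 1. Query complexities. Constants in the last column may depend on $\delta$.*

### 1.4. Related work

Sampling and approximate counting are polynomially equivalent for self-reducible problems (Jerrum, Valiant and Vazirani, 1986). For continuous targets, annealing takes the place of self-reducibility. Besides Le Fay et al. (2026), see Guo, Tao and Chen (2026), whose bound depends on the action of the path. Chehab et al. (2025) show that geometric tempering can make the Poincaré constant exponentially worse. Their result concerns one path, whereas ours covers all classical algorithms.

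Ge, Lee and Lu (2020) give a polynomial lower bound for log-concave normalising constants. Holzmüller and Bach (2025) obtain minimax rates for log-partition estimation without isoperimetry. In that generality sampling is itself exponentially hard (He and Zhang, 2025). Block and Shetty (2026) and Guo, Liu et al. (2026) prove lower bounds when samples come from a given proposal or Gibbs family.

Quantum annealing methods give polynomial speed-ups for normalising constants (Montanaro, 2015; Childs et al., 2022). Olivucci et al. (2026) separate quantum from classical *sampling* in the presence of large barriers. Our instances are easy to sample classically.

The proof borrows four ideas:

- The size of an expander is hard to estimate by local exploration (Ben-Hamou, Oliveira and Peres, 2018).
- The hidden subgroup and its collision argument are due to Simon (1997).
- Khot and Naor (2006) exploited flat tori whose lattice and dual lattice both lack short vectors, in order to prove non-embeddability results.
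- Embeddings of manifolds by Gaussian fields were studied by Adler et al. (2018).

### 1.5. Organization of the paper

Section 2 collects known results and Section 3 states the theorems. Section 4 gives the construction and deduces the theorems from five lemmas. Section 5 applies them to SMC samplers, and Section 6 concludes. The lemmas are proved in Appendix A.

### 1.6. Notation and definitions

The letters $c,C$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a multilinear map, and $\mathcal B_r(x)$ for a closed ball, with $\mathcal B_r=\mathcal B_r(0)$. Tildes on asymptotic symbols hide logarithmic factors. For a lattice $\Lambda$, its dual is $\Lambda^*$ and the length of its shortest nonzero vector is $\min\Lambda$.

## 2. Known results and assumptions

Let $\nu=\pi_{-1}$ be a probability measure, and let $\pi_t=g_t\nu/Z_t$ for $0\le t\le T$, where $T\ge1$.

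**Assumption 2.1.** For $0\le t\le T$, $\chi^2(\pi_t\mid\pi_{t-1})\le1$. For $1\le t\le T$, the kernel $K_t$ is $\pi_{t-1}$-reversible with absolute spectral gap at least $\gamma$.

**Theorem 2.2** (Le Fay et al., 2026, Section 3.2). *Under Assumption 2.1, for $\varepsilon\in(0,2)$, waste-free SMC with one chain of length $P\ge20480\,T^2/(\gamma\varepsilon^2)$ per iteration satisfies $|\hat Z_T/Z_T-1|<\varepsilon$ with probability at least $3/4$.*

The first two rows of Table 1 are routine, and are checked in Appendix A.6.

**Proposition 2.3.** *For $V\in\mathcal V(d,\kappa)$, an expected number $\tilde O(\kappa^2d^2)$ of evaluations suffices to sample from $\pi$ within total variation $0.01$. Moreover, $Q(d,\kappa)\le\lceil20(16e\kappa)^{d/2}\rceil$.*

We use Dudley's entropy bound and Gaussian concentration (Adler and Taylor, 2007, Chapters 1–2), together with the following results.

- **Siegel (1945).** A Haar-random lattice of covolume one in $\mathbb R^m$, $m\ge2$, has on average $\mathrm{vol}(S)$ nonzero points in a Borel set $S$. Its dual is also Haar distributed.
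- **Banaszczyk (1993).** The covering radius of a lattice $\Lambda\subset\mathbb R^m$ is at most $m/(2\min\Lambda^*)$.
- **Brascamp and Lieb (1976).** For a density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succ0$, one has $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$.
- **Simon (1997), Kitaev (1995).** If the level sets of a function on $\mathbb F_q^m$ are the cosets of a subgroup $H$, then $O(m\log q)$ quantum queries find $H$ with probability at least $0.9$.

We also need two elementary inequalities. If $X\sim\mathcal N(x,\sigma^2I_D/D)$, bounding the density by its maximum gives
$$
\Pr(|X|\le t)\le(2t/\sigma)^D. \tag{1}
$$
If $\mu$ is a probability measure and $\mu(S)\ge\alpha$, then $\alpha\mu(f)^2\le2\mu(f^21_S)+2\mathrm{Var}_\mu f$. Hence
$$
\mu(f^2)\le\tfrac2\alpha\,\mu(f^21_S)+\big(1+\tfrac2\alpha\big)C_P(\mu)\,\mu(|\nabla f|^2). \tag{2}
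$$

## 3. Main results

### 3.1. Classical algorithms

**Theorem 3.1.** *There are $c,C>0$ with the following property. Let $d\ge C$, $\kappa\ge C\log d$ and $L=L(d,\kappa)$. There is a family $\mathcal H\subset\mathcal V(d,\kappa)$ such that every classical algorithm making at most $e^{cL}$ calls satisfies*
$$
\Pr\big(e^{-cL}\le\hat Z/Z\le e^{cL}\big)<2/3
$$
*for some $V\in\mathcal H$.*

Combining this with Proposition 2.3 gives the two-sided bounds.

**Corollary 3.2.** *Let $d\to\infty$.*

1. *If $\kappa\ge d^\delta$ for a fixed $\delta\in(0,1]$, then $c\,\delta\,d\log\kappa\le\log Q(d,\kappa)\le Cd\log\kappa$.*
2. *If $C\log d\le\kappa\le d$, then $\log Q(d,\kappa)=\tilde\Theta(d)$.*

### 3.2. Quantum algorithms

A quantum query returns $\nabla V(x)$ in superposition over dyadic points $x$. Inputs and outputs have $\mathrm{poly}(d,\kappa)$ binary digits.

**Theorem 3.3.** *The family $\mathcal H$ in Theorem 3.1 can be chosen so that a quantum algorithm making $\mathrm{poly}(d,\kappa)$ queries returns $\hat Z$ with $|\hat Z/Z-1|\le e^{-d}$, with probability at least $2/3$, for every $V\in\mathcal H$.*

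The algorithm uses no samples. The theorem counts queries and does not bound the other operations.

## 4. Proof scheme

### 4.1. Overview

The target is concentrated near a randomly embedded flat torus of dimension $m$, and $Z$ is essentially proportional to the volume of this torus. We compare a torus with a random quotient of it, whose volume is exponentially smaller.

To hide the quotient, distant parts of the embedding must be independent. A field in dimension $m$ with unit correlation length can have range of dependence $O(\sqrt m)$, so we want the shortest closed geodesic to be longer than this. A cubic torus of that size has spectral gap of order $1/m$. The torus of a generic lattice has spectral gap of order $m$. This gain of $m^2$ is what permits $\kappa=O(\log d)$.

Away from the torus, the potential must reveal nothing and must contain no trap. We use a fixed quadratic there, and join it to the torus through one extra coordinate. The delicate part of the Poincaré inequality then becomes one-dimensional.

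### 4.2. A random embedding of a flat torus

Fix a prime $q$, an even integer $m$ and an integer $D$ such that
$$
E:=D\log q\ \ge\ 3000\,m\log(mq). \tag{3}
$$
Throughout, $q$ and $m$ exceed suitable absolute constants. Note that $q^{-D}=e^{-E}$ and $D\ge m$.

The ball of radius $\sqrt m/5$ in $\mathbb R^m$ has volume at most $(2\pi e/25)^{m/2}<1/2$. By Siegel's theorem, some lattice of covolume one and its dual both have no nonzero point in this ball. Scaling by $200$ gives a lattice $\Lambda$ of covolume $200^m$ with
$$
\min\Lambda\ge40\sqrt m,\qquad\min\Lambda^*\ge\sqrt m/1000 .
$$

For a subgroup $H$ of $\Lambda/q\Lambda\cong\mathbb F_q^m$, let $\Lambda_H$ be its preimage in $\Lambda$. Let $\mathbb T_H=\mathbb R^m/\Lambda_H$, with distance $d_H$. The Laplacian on $\mathbb T_H$ has eigenvalues $4\pi^2|\xi|^2$ for $\xi\in\Lambda_H^*\subset\Lambda^*/q$. Therefore
$$
\mathrm{vol}(\mathbb T_H)=(200q)^m/|H|\in[1,e^E],\qquad C_P(\mathrm{Unif}(\mathbb T_H))\le Cq^2/m. \tag{4}
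$$

Put $R=3\sqrt m$. For $\eta\le1$, a volume comparison gives $\eta$-nets of size at most $(200q\sqrt m/\eta)^m$ for each of $\mathbb T_H$, $\mathcal B_{3R}$ and the unit sphere of $\mathbb R^m$. By (3),
$$
\text{for }\eta\ge q^{-23},\text{ these nets have at most }e^{E/100}\text{ points, and }\mathrm{vol}(\mathcal B_\eta)\ge e^{-E}. \tag{5}
$$

Fix a smooth, non-increasing, log-concave function $\zeta$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The survival function of a smooth log-concave density supported on $[2,3]$ will do. On $\mathbb R^m$, let
$$
\varphi(u)\propto e^{-|u|^2/4}\zeta(|u|/\sqrt m),\qquad\|\varphi\|_{L^2}=1,\qquad\Gamma=\varphi*\varphi .
$$
The function $\Gamma$ vanishes outside $\mathcal B_{2R}$. The *$H$-field* is the smooth centred Gaussian field $G:\mathbb R^m\to\mathbb R^D$ whose coordinates are independent, each with covariance
$$
D^{-1}\sum_{\lambda\in\Lambda_H}\Gamma(\theta-\theta'-\lambda). \tag{6}
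$$
Each coordinate is the convolution of $D^{-1/2}\varphi$ with white noise on $\mathbb T_H$.

Call a smooth $\Lambda_H$-periodic map $G$ *$H$-admissible* if, for all $\theta,\theta'$,
$$
|G(\theta)|,\ \|\nabla G(\theta)\|,\ \|\nabla^2G(\theta)\|\le q/2, \tag{7}
$$
$$
|G(\theta)-G(\theta')|\ge\min\{q^{-2}d_H(\theta,\theta'),\,q^{-5}\}. \tag{8}
$$

**Lemma 4.1.** *For every $H$, the $H$-field is $H$-admissible with probability at least $1-e^{-E/2}$.*

Fix once and for all a map $G^0$ that is admissible for the full group $H=\mathbb F_q^m$. It is $\Lambda$-periodic and is known to every algorithm.

### 4.3. The potential

Let $G$ be $H$-admissible. Set
$$
r=q^{12}\sqrt E,\qquad a=q^{10}r,\qquad b=q^{-23},\qquad\ell=r/4,\qquad w=\ell^2/4 .
$$
Define $F:\mathbb T_H\to\mathbb R^{2D}$ by
$$
F=(F_1,F_2)=a\big(G^0-G^0(0),\,G-G(0)\big).
$$
Then $F(0)=0$, $|F|\le2aq$ and $\|\nabla F\|,\|\nabla^2F\|\le aq$. For $y=(y_1,y_2)\in\mathbb R^{2D}$, let $\Delta(y)$ be the distance from $y$ to the image of $F$, and let
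$$
k(y)=e^{-|y|^2/2}\zeta(|y|/r),\qquad
p(y)=\int_{\mathbb T_H}k(y-F(\theta))\,\mathrm d\theta,\qquad U=-\log p .
$$

**Lemma 4.2.** *Everywhere, $U\ge\Delta^2/2-E$. On $\{\Delta<r\}$, $U$ is smooth and*
$$
U\le\Delta^2+2E,\qquad|\nabla U|\le7q^3r,\qquad-3q^6I\preceq\nabla^2U\preceq2I,\qquad\nabla^2_{y_2}U\succeq q^{-7}I .
$$

Let $\rho$ be a smooth convex function with $\rho(t)=0$ for $t\le-w-1$. We require $\rho''$ to be an even probability density on $[-w-1,w+1]$, bounded by $2/\ell^2$ and equal to $2/\ell^2$ on $[-w+1,w-1]$. A mollified uniform density on $[-w,w]$ has these properties. Then $\rho(t)\ge\max(t,0)$. The difference vanishes for $|t|\ge w+1$ and is at most $1$ for $|t|\ge w-1$.

With the convention $\rho(-\infty)=0$, define for $(y,s)\in\mathbb R^{2D}\times\mathbb R$
$$
\begin{aligned}
A_0(y)&=\frac{r^2}{10}+\frac b2|y|^2, & B_0&=A_0+\ell^2-\rho(A_0+\ell^2-U),\\
A(y,s)&=A_0(y)+\frac{s^2}2, & B(y,s)&=B_0(y)+\frac{(s-\ell)^2}2,
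\end{aligned}
$$
$$
V=A-\rho(A-B). \tag{9}
$$
The value $V(y,s)$ depends on $(H,G)$ only through the number $p(y)$.

Let $\bar U(y,s)=U(y)+(s-\ell)^2/2$, and let $\mu\propto e^{-\bar U}$. This is the law of $(F(\theta)+\xi,s)$, where $\theta\sim\mathrm{Unif}(\mathbb T_H)$, $\xi$ has density proportional to $k$, $s\sim\mathcal N(\ell,1)$, and the three are independent. We have $\int e^{-\bar U}=Z_*/|H|$, where $Z_*=\sqrt{2\pi}\,(200q)^m\int k$ does not depend on $(H,G)$.

**Lemma 4.3.** *The potential (9) is smooth. With $\pi=e^{-V}/Z$,*
$$
\|\nabla^2V\|\le q^7,\qquad C_P(\pi)\le q^{49}E/m,\qquad\pi(|x|^2)\le q^{50}D,
$$
$$
1\le Z|H|/Z_*\le1+e^{-E},\qquad\mathrm{TV}(\pi,\mu)\le e^{-E}.
$$

### 4.4. Hiding and finding the subgroup

Consider two experiments. In experiment 0, $H=\{0\}$. In experiment 1, $H$ is a uniformly random subspace of dimension $m/2$. In both, draw the $H$-field and run a given algorithm on (9). If the field is not admissible, the output is defined to be $0$.

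**Lemma 4.4.** *For a classical algorithm making $N\le q^{m/8}$ calls, the laws of the output in the two experiments are within total variation $1/10$.*

It is nevertheless easy to follow the torus along a prescribed path and to label the end point.

**Lemma 4.5.** *For each $H$ and each $H$-admissible $G$, there are points $z_\lambda\in\mathbb R^D$, $\lambda\in\Lambda$, with the following properties.*

1. *If $\lambda-\lambda'\in\Lambda_H$, then $z_\lambda=z_{\lambda'}$. Otherwise $|z_\lambda-z_{\lambda'}|\ge r$.*
2. *For $|\lambda|\le500q\sqrt m$ and $\epsilon\in(0,1)$, a deterministic procedure that does not know $(H,G)$ computes $z_\lambda$ within $\epsilon$. Its number of gradient evaluations and its number of digits are $\mathrm{poly}(q,D,\log(1/\epsilon))$.*

### 4.5. Finishing the proofs

*Proof of Theorem 3.1.* Choose a prime $q$ between $\frac12(\kappa/\log d)^{1/57}$ and $(\kappa/\log d)^{1/57}$. Let $D=\lfloor(d-1)/2\rfloor$, and let $m$ be the largest even integer not exceeding $E/(3000\log(dq))$.

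Then $m\le d$, so (3) holds. Since $m\ge cd/\log d$, both $m$ and $q$ are as large as required when the constant $C$ of the theorem is large. Also
$$
E/m\le6000\log(dq)\le q\log d,\qquad m\log q\ge cL .
$$

Let $\mathcal H$ consist of the potentials $x\mapsto V(q^{-7/2}x)$, for all $H$ and all $H$-admissible $G$. If $d$ is even, append an independent standard Gaussian coordinate. By Lemma 4.3,
$$
\mathcal H\subset\mathcal V(d,q^{57}\log d)\subset\mathcal V(d,\kappa).
$$
These modifications multiply $Z$ by a known constant. A call to the modified potential can be answered by one call to (9). We may therefore work with (9).

Suppose an algorithm with at most $q^{m/8}$ calls estimates $Z$ within a factor $q^{m/8}$, with probability at least $2/3$, throughout the family. Consider the event $\{\hat Z\ge q^{-m/8}Z_*\}$.

By Lemmas 4.1 and 4.3, it has probability at least $0.6$ in experiment 0. In experiment 1, $Z\le2q^{-m/2}Z_*$, so it has probability at most $1/3$. This contradicts Lemma 4.4. ∎

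*Proof of Theorem 3.3.* By Banaszczyk's bound, each class of $\Lambda/q\Lambda$ has a representative $\lambda$ with $|\lambda|\le500q\sqrt m$. Fix such representatives.

Put $\epsilon=q^{-2m}/D$. Draw one shift $u\in[0,1)^D$ uniformly from a dyadic grid of mesh at most $\epsilon$. Define $f(\lambda)$ by computing $z_\lambda$ within $\epsilon$, adding $u$, and taking integer parts coordinatewise.

With probability at least $1-3q^{-m}$, no coordinate of any $z_\lambda+u$ is within $\epsilon$ of an integer. In that case $f(\lambda)=\lfloor z_\lambda+u\rfloor$ for all representatives. Since $r>\sqrt D$, Lemma 4.5 shows that the level sets of $f$ are exactly the cosets of $H$.

Running the procedure reversibly and uncomputing its workspace gives a quantum query to $f$ at the cost of $\mathrm{poly}(d,\kappa)$ gradient queries. The hidden subgroup algorithm then finds $H$. Output $Z_*/|H|$, multiplied by the known scaling constant. By Lemma 4.3 the relative error is at most $e^{-E}\le e^{-d}$. ∎

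## 5. Application to tempering and other paths

A *path design of cost $n\ge1$* is a classical procedure that makes at most $n$ preliminary calls and then specifies $\nu$, $(g_t)_{t\le T}$ and $(K_t)_{t\le T}$, with $g_T\nu=e^{-V}\mathrm dx$. Drawing from $\nu$, evaluating one $g_t$ and simulating one step of a $K_t$ must each take at most $n$ calls.

The definition allows any tempering schedule. It also allows reference measures, transport maps and approximate diffusion paths fitted to exact samples from $\pi$.

**Corollary 5.1.** *Let $d\ge C$ and $\kappa\ge C\log d$. Suppose a path design of cost $n$ satisfies Assumption 2.1 with parameters $(T,\gamma)$, with probability at least $0.9$, for every $V\in\mathcal V(d,\kappa)$. Then*
$$
nT^3/\gamma\ \ge\ c\,e^{cL(d,\kappa)} .
$$

*Proof.* Apply Theorem 2.2 with $\varepsilon=1/2$. This estimates $Z$ within a factor $2$ using $O(nT^3/\gamma)$ calls, with probability at least $0.9\times0.75>2/3$. Now apply Theorem 3.1. ∎

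Thus, already for $\kappa=C\log d$, a design that is valid on the whole class has path length, relaxation time or cost per step at least $\exp\Omega(d/\log d)$.

## 6. Conclusion

### 6.1. Practical implications

The hypotheses that SMC theory places on intermediate distributions cannot be replaced by a spectral gap at the target. Good mixing of a posterior sampler does not, by itself, justify an estimate of the evidence. This applies equally to estimators built from posterior draws, such as bridge sampling, because the oracle supplies exact draws. The statement is a worst-case one, and structured models may of course be much easier.

### 6.2. Future work

For polylogarithmic $\kappa$, our bounds on $\log Q$ differ by a factor of roughly $\log d$. The construction needs $\kappa\ge C\log d$, because the torus has metric entropy of order $m\log m$ but only $m$ tangent directions. We make no claim for bounded $\kappa$, nor for a log-Sobolev inequality with the same constant. We also do not determine the quantum complexity of the whole class $\mathcal V(d,\kappa)$.

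## Appendix A. Postponed proofs

### A.1. Admissibility of the field (Lemma 4.1)

Let $\varphi_0=(2\pi)^{-m/4}e^{-|u|^2/4}$, so that $\varphi_0^2$ is the standard Gaussian density. Its derivatives of order at most three in unit directions have bounded $L^2$ norms, and
$$
\|\varphi_0-\varphi_0(\cdot-u)\|_{L^2}^2=2(1-e^{-|u|^2/8}).
$$
The Gaussian mass outside $\mathcal B_{2\sqrt m}$ is exponentially small. Hence $\varphi-\varphi_0$ and the same derivatives of it tend to zero in $L^2$ as $m\to\infty$, uniformly in the directions. For large $m$ and unit vectors $v_i$, it follows that
$$
\|\partial_{v_1}\cdots\partial_{v_j}\varphi\|_{L^2}\le C\quad(j\le3),\qquad
\|\varphi-\varphi(\cdot-u)\|_{L^2}\ge c\min(1,|u|). \tag{10}
$$

*Upper bounds.* For $j\le2$, consider the Gaussian process $\langle v,\nabla^jG(\theta)[v_1,\dots,v_j]\rangle$, indexed by $\theta\in\mathbb T_H$ and unit vectors $v,v_i$. By (10), its standard deviation is at most $CD^{-1/2}$, and its canonical metric is $CD^{-1/2}$-Lipschitz in each argument.

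For $\eta\le1$, the index set has $\eta$-nets of size at most $(200q\sqrt m/\eta)^m(3/\eta)^{D+2m}$. Dudley's bound gives an expected supremum of at most $C\sqrt{E/D}=C\sqrt{\log q}$. By Gaussian concentration, (7) fails with probability at most $3e^{-cq^2D}\le e^{-E}$.

*Nearby points.* Fix $\theta$ and a unit vector $v$. By (10), $\nabla G(\theta)v$ is $\mathcal N(0,\sigma^2I/D)$ with $\sigma\ge c$. By (1), its norm is at most $3q^{-2}$ with probability at most $(Cq^{-2})^D\le e^{-E}$.

Take a union bound over $q^{-3}$-nets in $\theta$ and $v$. On the resulting event, (7) gives $|\nabla G(\theta)v|\ge2q^{-2}$ for all $\theta$ and all unit $v$. Taylor's formula then yields $|G(\theta+u)-G(\theta)|\ge q^{-2}|u|$ for $|u|\le q^{-3}$.

*Distant points.* If $d_H(\theta,\theta')\ge q^{-3}/2$, then $G(\theta)-G(\theta')$ is $\mathcal N(0,\sigma^2I/D)$ with $\sigma\ge cq^{-3}$. This follows from (10), since at most one term of (6) is nonzero. By (1), its norm is at most $2q^{-5}$ with probability at most $e^{-E}$.

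Take a union bound over such pairs in a $q^{-6}$-net. Together with (7), this gives $|G(\theta)-G(\theta')|\ge q^{-5}$ whenever $d_H(\theta,\theta')\ge q^{-3}$.

By (5), the total failure probability is at most $(1+2e^{E/50})e^{-E}\le e^{-E/2}$. ∎

### A.2. Smoothness near the torus (Lemma 4.2)

The lower bound on $U$ follows from $\mathrm{vol}(\mathbb T_H)\le e^E$.

Let $|y-F(\theta_*)|=\Delta(y)<r$. On $\mathcal B_{q^{-23}}(\theta_*)$ we have $|F-F(\theta_*)|\le\sqrt E$. Integrating over this ball and using (5),
$$
U(y)\le E+(\Delta+\sqrt E)^2/2\le\Delta^2+2E .
$$

Let $O=\mathcal B_{5q^{-8}}(\theta_*)$. By (8), $|F-F(\theta_*)|\ge5r$ on $\mathbb T_H\setminus O$. So only $O$ contributes to $p$ in a neighbourhood of $y$. On $O$ we have $|y-F|\le r+5q^3r\le6q^3r$. Define
$$
\bar p(y')=\int_Oe^{-|y'-F(\theta)|^2/2}\,\mathrm d\theta,\qquad\Psi(\theta)=\tfrac12|y-F(\theta)|^2 .
$$
Taking expectations under the density proportional to $e^{-\Psi}$ on $O$,
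$$
-\nabla\log\bar p(y)=\mathbb E[y-F],\qquad-\nabla^2\log\bar p(y)=I-\mathrm{Cov}(F). \tag{11}
$$

Write $J_i=\nabla F_i$. Applying (8) to $G^0$ gives $J_1^\top J_1\succeq a^2q^{-4}I$. On $O$, the curvature term satisfies $\|\langle y-F,\nabla^2F\rangle\|\le6q^4ra=6q^{-6}a^2$. Therefore
$$
\nabla^2\Psi\ \succeq\ J_2^\top J_2+\tfrac12a^2q^{-4}I\ \succeq\ (1+\tfrac12q^{-6})J_2^\top J_2 .
$$
Apply the Brascamp–Lieb inequality to linear functions of $F$, using the first bound, and to linear functions of $F_2$, using the second. This gives
$$
\mathrm{Cov}(F)\preceq2q^6I,\qquad\mathrm{Cov}(F_2)\preceq(1+\tfrac12q^{-6})^{-1}I. \tag{12}
$$

It remains to compare $p$ with $\bar p$. The integrand of $\bar p-p$ vanishes unless $|y-F|\ge2r$, and $\mathrm{vol}(O)\le1$. So $\bar p-p$ and its first two derivatives at $y$ have norm at most $Cr^2e^{-2r^2}$.

On the other hand, $\bar p(y)\ge p(y)\ge e^{-r^2-2E}$, and the quantities in (11) are bounded by a fixed power of $r$. Hence the first two derivatives of $\log(p/\bar p)$ at $y$ have norm at most $e^{-r^2/4}\le q^{-8}$. The remaining claims follow from (11) and (12). ∎

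### A.3. Properties of the potential (Lemma 4.3)

Since $\rho(t)\ge\max(t,0)$,
$$
V\le\min(A,B),\qquad B\le\bar U. \tag{13}
$$
We will also use the identity $A-B=A_0-B_0+\ell s-\ell^2/2$. By Lemma 4.2,
$$
\Delta(y)\le r/10\quad\Longrightarrow\quad A_0(y)-U(y)\ge0.08\,r^2\ge\ell^2. \tag{14}
$$
Finally, comparing $A_0+\ell^2-U$ with $w+1$ shows that, for every $y$,
$$
B_0(y)=U(y)\qquad\text{or}\qquad B_0(y)\ge A_0(y)+\ell^2/2. \tag{15}
$$

*Smoothness.* Where $\Delta\le3r$ we have $|y|\le3q^{11}r$, and hence $A_0\le r^2/5$ and $|\nabla A_0|\le r$. Where $\Delta>3r$ we have $U=\infty$.

If $\Delta>0.9r$, then $U\ge0.4r^2$. It follows that $A_0+\ell^2-U\le-w-1$, so $B_0=A_0+\ell^2$ on this open set. On the open set $\{\Delta<r\}$, Lemma 4.2 applies, and
$$
\nabla^2B_0=(1-\rho')\nabla^2A_0+\rho'\nabla^2U-\rho''\,(\nabla A_0-\nabla U)^{\otimes2}.
$$
We have $0\le\rho'\le1$ and $\rho''\le32/r^2$. Thus $B_0$ is smooth everywhere, with $\|\nabla^2B_0\|\le Cq^6$ and $|\nabla(A_0-B_0)|\le Cq^3r$. The same formula applied to (9) gives $\|\nabla^2V\|\le Cq^6\le q^7$.

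*Mass.* If $A-B<w+1$, then $V\ge A-w-1$. Otherwise $V=B$. By (13) and (15),
$$
e^{-\bar U}\le e^{-V}\le e^{-\bar U}+e^{w+1}e^{-A}+e^{-A_0-(s-\ell)^2/2}.
$$
Since $w=r^2/64$ and $r^2=q^{24}E$, the last two terms have total integral at most
$$
C\,e^{w-r^2/10}(2\pi/b)^D\le Ce^{-r^2/12+24E}\le e^{-E}.
$$
As $\int e^{-\bar U}\ge1$, the bounds on $Z$ and on $\mathrm{TV}(\pi,\mu)$ follow.

*Poincaré inequality.* The density proportional to $k$ is $1$-strongly log-concave, so its Poincaré constant is at most $1$. Tensorisation in $(\theta,\xi,s)$ and (4) give
$$
C_P(\mu)\le1+a^2q^2\cdot Cq^2/m\le Cq^{48}E/m .
$$
Let $f$ be a smooth compactly supported function plus a constant, the constant being chosen so that $\mu(f)=0$. Write
$$
\mathcal D=\int|\nabla f|^2e^{-V},\qquad I_W=\int f^2e^{-W}\quad\text{for }W\in\{\bar U,A,B,V\}.
$$
By (13), $\int|\nabla f|^2e^{-W}\le\mathcal D$ for each such $W$. In particular $I_{\bar U}\le C_P(\mu)\mathcal D$. We bound the other three integrals in turn.

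(i) The measure proportional to $e^{-A}$ is Gaussian, with Poincaré constant $1/b$. Since $2D/b\le r^2/200$, it gives probability at least $1/4$ to $\{|y|\le r/10,\ s\ge0\}$. On this set $A\ge\bar U$, by (14) and $F(0)=0$. Thus (2) gives
$$
I_A\le8I_{\bar U}+9\mathcal D/b .
$$

(ii) Fix $y$. In the first case of (15), $B(y,\cdot)=\bar U(y,\cdot)$. In the second, $B\ge A$ for $s\le\ell$, and we apply (2) to $\mathcal N(\ell,1)$ and this half-line. Integrating in $y$,
$$
I_B\le I_{\bar U}+4I_A+5\mathcal D .
$$

(iii) Fix $y$ and let $\Psi=V(y,\cdot)$. Expand $\int(\partial_sf-\Psi'f/2)^2e^{-\Psi}\mathrm ds\ge0$ and integrate by parts to obtain
$$
\int(\partial_sf)^2e^{-\Psi}\,\mathrm ds\ \ge\ \int\Big(\frac{\Psi'^2}4-\frac{\Psi''}2\Big)f^2e^{-\Psi}\,\mathrm ds .
$$
Because $A-B$ is affine in $s$ with slope $\ell$, we have $\Psi''=1-\ell^2\rho''(A-B)$. This is at most $1$ everywhere, and equals $-1$ on $S=\{|A-B|\le w-1\}$. Integrating in $y$,
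$$
\int_Sf^2e^{-V}\le2\mathcal D+\int_{S^c}f^2e^{-V}.
$$
On $S^c$ we have $V\ge\min(A,B)-1$. Hence $I_V\le2\mathcal D+2e(I_A+I_B)$.

The three steps give $C_P(\pi)\le C(C_P(\mu)+1/b)\le q^{49}E/m$.

*Second moment.* Since $\pi$ is close to $\mu$, the ball of radius $4q^{11}r$ has $\pi$-probability at least $1/2$. Inequality (2) with $f=|x|$ gives
$$
\pi(|x|^2)\le64q^{46}E+5C_P(\pi)\le q^{50}D. \qquad ∎
$$

### A.4. Indistinguishability (Lemma 4.4)

We answer the calls with a simulator that does not know $H$ and sees only small parts of $G$. We may assume that the algorithm stops after $N$ calls whatever answers it receives.

*The simulator.* The *patch* with centre $\theta\in\mathbb R^m$ is the restriction of $G$ to $\mathcal B_1(\theta)$. The simulator first reads the patch at $\theta_0=0$. From then on it knows $F$ on every patch it reads. At call $i$ it reads one more patch, with centre $\theta_i$.

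- For a sample, it draws $\theta_i$ uniformly from a fundamental domain of $q\Lambda$. It returns $(F(\theta_i)+\xi,s)$, with $\xi$ and $s$ as in the definition of $\mu$. Given $(H,G)$, this is an independent draw from $\mu$.
- For an evaluation at $(y,s)$, it considers the *candidates* $\theta_j+u$, where $j<i$ and $u$ ranges over a fixed $q^{-11}$-net of $\mathcal B_{3R}$. It takes for $\theta_i$ a candidate that maximises
$$
P(\theta)=\Pr{}_0\big(|F(\theta)-y|\le5r\ \big|\ \text{previous patches}\big),
$$
where $\Pr_0$ refers to the $\{0\}$-field. It answers using (9), with the integral defining $p$ taken over $\mathcal B_1(\theta_i)$ only.

Once the auxiliary randomness is fixed, each centre is a finitely-valued function of the earlier patches. The conditional law of the field given the history is therefore the usual Gaussian conditional law given those patches, with the centres treated as fixed.

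*The simulator rarely detects $H$.* Say that a list of centres *exposes* $H$ if
$$
|\theta_i-\theta_j-\lambda|\le6R\quad\text{for some }i,j\text{ and some }\lambda\in\Lambda_H\setminus q\Lambda .
$$
Suppose $H$ is not exposed. Consider (6) on the union of the patches and any one candidate. Every term with $\lambda\notin q\Lambda$ vanishes, because $\Gamma$ is supported in $\mathcal B_{2R}$ and $2R+3R+1\le6R$. The covariance is thus that of the $\{0\}$-field. This has two consequences.

(a) As long as $H$ is not exposed, $P(\theta)$ is also the correct conditional probability for the $H$-field.

(b) By induction on the calls, the law of the history for the $H$-field and its law for the $\{0\}$-field agree on the histories that do not expose $H$.

Run the simulator on the $\{0\}$-field, and draw $H$ independently as in experiment 1. Since $\min\Lambda>12R$, each difference $\theta_i-\theta_j$ is within $6R$ of at most one point of $\Lambda$. A given nonzero class belongs to $H$ with probability at most $q^{-m/2}$. So exposure has probability at most
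$$
(N+1)^2q^{-m/2}\le4q^{-m/4}. \tag{16}
$$
By (b), this also bounds the probability of exposure in experiment 1, and the total variation distance between the two simulated outputs.

*The simulator is rarely wrong.* Fix $H$ and a history that does not expose it. Suppose the next call is an evaluation at $(y,s)$. Call $\theta\in\mathbb T_H$ *relevant* if $|F(\theta)-y|\le4r$. Only relevant points contribute to $p$ on $\mathcal B_1(y)$. The answer is therefore exact if all relevant points lie in $\mathcal B_1(\theta_i)$ modulo $\Lambda_H$.

We discard three events, bounding their probabilities conditionally on the history.

1. *Some point of a fixed $q^{-11}$-net of $\mathbb T_H$, at distance more than $2R+1$ from all earlier centres, satisfies $|F-y|\le5r$.* The field at such a point is independent of the patches. By (1), each point contributes at most $(10r/a)^D\le e^{-E}$.
2. *$P(\theta_i)\le e^{-E}$, and yet some candidate satisfies $|F-y|\le5r$.* By (a) and the choice of $\theta_i$, each candidate contributes at most $e^{-E}$.
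3. *$P(\theta_i)>e^{-E}$, and yet $|F(\theta_i)-y|>q^3r$.*

To bound the third event, write the conditional law as $F(\theta_i)=x_0+(0,\sigma g/\sqrt D)$, with $g\sim\mathcal N(0,I_D)$. By (1), the inequality $P(\theta_i)>q^{-D}$ forces $\sigma\le10qr$. Also
$$
\Pr(|g|>q\sqrt D)\le e^{-(q-1)^2D/2}\le e^{-E}.
$$
The events $\{|g|\le q\sqrt D\}$ and $\{|F(\theta_i)-y|\le5r\}$ must therefore intersect, which shows that $|x_0-y|\le5r+10q^2r$. Whenever $|g|\le q\sqrt D$, we then have $|F(\theta_i)-y|\le5r+20q^2r\le q^3r$. So the third event has probability at most $e^{-E}$.

By (5) and $N\le e^{E/100}$, the three events have total probability at most $e^{-E/2}$.

Suppose that none of them occurs, that $G$ is admissible, and that a relevant point exists. Moving by $q^{-11}$ changes $F$ by at most $r$. As event 1 does not occur, the relevant point is within $3R$ of an earlier centre in $\mathbb T_H$. Hence some candidate satisfies $|F-y|\le5r$. As events 2 and 3 do not occur, $|F(\theta_i)-y|\le q^3r$.

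Every relevant $\theta$ now satisfies $|F(\theta)-F(\theta_i)|\le2q^3r=2q^{-7}a$. By (8), $d_H(\theta,\theta_i)\le2q^{-5}<1$, so the answer is exact. It is also exact if no relevant point exists.

*Conclusion.* Lemmas 4.1 and 4.3 account for inadmissible fields and for the use of $\mu$ in place of $\pi$. In each experiment, the true and simulated outputs are therefore within total variation
$$
4q^{-m/4}+e^{-E/2}+N(e^{-E/2}+e^{-E}).
$$
Twice this quantity plus (16) is less than $1/10$. ∎

### A.5. Following the torus (Lemma 4.5)

For $\theta\in\mathbb R^m$, define $u_\theta(z)=U(F_1(\theta),z)$ on the ball $\mathcal B_{r/10}(F_2(\theta))$. By (14), $u_\theta(z)=V(F_1(\theta),z,\ell)$ on this ball. Since $F_1$ is known, one gradient evaluation of $V$ gives $\nabla u_\theta(z)$.

Lemma 4.2 gives
$$
q^{-7}I\preceq\nabla^2u_\theta\preceq2I,\qquad u_\theta\ge-E,\qquad u_\theta(F_2(\theta))\le2E .
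$$
By strong convexity, the minimiser $z_\theta$ of $u_\theta$ satisfies
$$
|z_\theta-F_2(\theta)|\le\sqrt{6q^7E}\le r/100. \tag{17}
$$

The point $z_\theta$ depends on $\theta$ only through $F(\theta)$, so it is $\Lambda_H$-periodic. If $\lambda-\lambda'\in\Lambda\setminus\Lambda_H$, then (8) gives $|F_2(\lambda)-F_2(\lambda')|\ge q^5r$. With (17), this proves the first claim.

The map $z\mapsto z-\frac12\nabla u_\theta(z)$ fixes $z_\theta$ and contracts $\mathcal B_{r/20}(z_\theta)$ by the factor $1-q^{-7}/2$. If $|\theta-\theta'|\le q^{-12}$, then $|F_2(\theta)-F_2(\theta')|\le r/100$, and so $|z_\theta-z_{\theta'}|\le3r/100$. Any point within $r/100$ of $z_\theta$ is thus a valid starting point for the iteration at $\theta'$.

Start from $\theta=0$ and $z=0$, which is valid by (17). Move $\theta$ along the segment $[0,\lambda]$ in $O(q^{13}\sqrt m)$ steps of length at most $q^{-12}$. After each step, run $O(q^7)$ iterations to restore accuracy $r/100$. At the end, run $O(q^7\log(r/\epsilon))$ further iterations. Errors of size $cq^{-7}\epsilon$ per iteration are absorbed by the contraction, so polynomially many digits suffice. ∎

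### A.6. The upper bounds (Proposition 2.3)

*Importance sampling.* For every $x$, the Hessian bound gives
$$
Z\ge e^{-V(x)}\int e^{-\langle\nabla V(x),u\rangle-|u|^2/2}\,\mathrm du\ge(2\pi)^{d/2}e^{-V(x)}.
$$
The ball $\mathcal B=\mathcal B_{4\sqrt{\kappa d}}$ has $\pi$-probability at least $15/16$ and volume at most $(32\pi e\kappa)^{d/2}$. For $X$ uniform on $\mathcal B$, the variable $\mathrm{vol}(\mathcal B)e^{-V(X)}/Z$ therefore has mean in $[15/16,1]$ and second moment at most $(16e\kappa)^{d/2}$. Chebyshev's inequality gives the bound on $Q$.

*Sampling.* Since $\pi(\nabla V)=0$, we have $|\nabla V(0)|\le\sqrt{\kappa d}$. The entropy of $\pi$ is at most $\frac d2\log(2\pi e\kappa)$. Averaging Taylor's formula at $0$ under $\pi$ then gives $V(0)+\log Z\le C\kappa d$. It follows that $\mathcal N(0,I/2)$ has density at most $e^{C\kappa d}$ with respect to $\pi$.

Chen et al. (2022) show that the proximal sampler with step $h$ contracts the $\chi^2$-divergence by $(1+h/\kappa)^{-2}$ per iteration. For $h=c/d$, an iteration costs $\tilde O(1)$ evaluations in expectation, by rejection sampling. Hence $O(\kappa^2d^2)$ iterations suffice. ∎
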